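# Inference on treatment effect bounds under unobserved confounding when only the bound is smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

When unobserved confounders change the odds of treatment by at most a factor Γ, the average treatment effect can be bounded using conditional expectiles of the outcome. Yadlowsky, Namkoong, Basu, Duchi and Tian gave a root-$n$ confidence interval for this bound. It requires a bounded conditional density for the outcome, and estimates of three nuisance functions that converge faster than $n^{-1/4}$. We show that it is enough to restrict one function, the conditional bound. Suppose that it is Hölder smooth of order $p>d/2$, or lies in any class of comparable entropy. We construct a confidence limit that is uniformly valid with no density, no margin condition, and no smoothness or rate condition on the other two nuisance functions. With a bounded density, the estimator has the same normal limit as the oracle that knows all three functions. More generally, suppose that the outcome falls within $r$ of the conditional bound with conditional probability $O(r^\kappa)$. The oracle limit then holds whenever $\kappa p>d/2$. When $\kappa p<d/2$, no estimator is root-$n$ consistent, and ours attains the minimax rate up to logarithms without knowing $\kappa$. The method chooses balancing weights by online learning, and then minimizes the weighted score over a confidence set.

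## 1 Introduction

We observe $n$ independent copies of $W=(X,Z,Y)$, with covariates $X\in\mathcal X\subseteq\mathbb R^d$, treatment $Z\in\{0,1\}$ and outcome $Y=Y(Z)$. If treatment depends on an unobserved variable $U$, the average treatment effect (ATE) $\tau=\mathbb E[Y(1)-Y(0)]$ is not identified. A sensitivity analysis limits the influence of $U$ and reports a confidence limit for the resulting bound on $\tau$. We ask which assumptions on the observed data such a limit needs.

### 1.1 Bounded selection on unobservables

In Rosenbaum's model [14], $(Y(1),Y(0))$ is independent of $Z$ given $(X,U)$, and two units with the same $X$ have treatment odds within a factor $\Gamma\ge1$ of each other. To handle both arms at once, put

$$V=(2Z-1)Y,\qquad S=(X,Z),\qquad S'=(X,1-Z),\qquad \psi(u)=\min(u,\Gamma u).$$

The *conditional bound* $\theta(s)$ is the expectile defined by

$$\mathbb E[\psi(V-\theta(s))\mid S=s]=0. \tag{1.1}$$

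Yadlowsky et al. [20] prove that

$$\tau\ \ge\ \tau^-:=\mathbb E[V+\theta(S')]. \tag{1.2}$$

In their notation, $\theta(x,1)=\theta_1(x)$ and $\theta(x,0)=-\theta_0(x)$. Replacing $Y$ by $-Y$ gives the upper bound, so we discuss only $\tau^-$.

### 1.2 Goal: inference from the conditional bound alone

Define

$$\omega(x,z)=\frac{P(Z=1-z\mid X=x)}{P(Z=z\mid X=x)},\qquad \nu(s)=1+(\Gamma-1)P(V<\theta(s)\mid S=s).$$

The main result of [20], Theorem 4.1 with its Corollary 4.1, gives an estimator of $\tau^-$ with limit law $N(0,\sigma^2)$ at the root-$n$ scale. Here $\sigma^2=\mathbb E\phi^2$ and

$$\phi(W)=V+\theta(S')-\tau^-+\frac{\omega(S)}{\nu(S)}\,\psi(V-\theta(S)). \tag{1.3}$$

Besides overlap and moments, that result assumes:

1. an estimate of $\theta$ with $L^2$ error $o_P(n^{-1/4})$;
2. an estimate of the propensity score with the same error;
3. an estimate of $\nu$ with the same error;
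4. a bounded conditional density for the outcome.

The authors verify the first condition when $\theta$ is Hölder smooth of order $p>d/2$. They verify the third under further smoothness of the conditional outcome law. They ask whether root-$n$ consistency survives without the fourth.

We keep their smoothness assumption on $\theta$ and remove the other three conditions from the coverage guarantee. For the normal limit, we remove conditions 2 and 3 and weaken condition 4 (Theorem 3.1). We then show that, apart from boundary cases, what remains cannot be weakened on the Hölder scale (Theorem 3.2).

**Notation.** We write $\|f\|_2^2=\mathbb Ef(S)^2$, $\|f\|_\infty=\sup_s|f(s)|$ and $u_\pm=\max(\pm u,0)$. Estimated functions are held fixed inside norms and population expectations. The standard normal $\alpha$-quantile is $z_\alpha$. The value of $\Gamma$ is fixed, and $C$ denotes a constant that depends only on $\Gamma$ and the constants in the assumptions.

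### 1.3 Related Work

The expectile bounds of [20] were extended to continuous treatments in [8]. In the marginal sensitivity model, duality keeps bounds valid when a conditional quantile is misspecified [9]. The score (1.3) has no such protection against errors in $\theta$. Bücker [4] studies a related missing data model whose bound is an expectile in one regime and involves a tail mean in the other. He obtains density-free confidence limits in the second regime. In the first he uses a density and $n^{-1/4}$ rates. Inference for other nonsmooth functionals commonly uses margin conditions [12, 19]. Riesz regression [7] and higher-order corrections [21] relax rate conditions on the weights but do not remove them.

The closest result concerns $\Gamma=1$. Hirshberg and Wager [10] show that balancing weights give the oracle limit when the regression function lies in a Donsker class, with no smoothness of the propensity score; see also [1]. Their argument conditions on the design. For $\Gamma>1$, the equations to be balanced involve the outcomes. Weights that solve them in sample therefore depend on the residuals they multiply, and the conditioning argument fails.

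We instead let each weight function depend only on earlier observations. This uses ideas from approachability [3], defensive forecasting [18] and chained exponential weights [6]. Martingale estimators for nonregular functionals appear in [12]. Optimizing over a confidence set for a nuisance parameter is the device of Berger and Boos [2], and our set comes from a median-of-means tournament [13]. The lower bound uses the moment matching method of [11, 5].

### 1.4 Outline

Section 2 states the model and builds a confidence set for $\theta$. Section 3 presents the estimator, its guarantees and the lower bound. Proofs are in the appendices.

## 2 A confidence set for the conditional bound

### 2.1 Assumptions

Fix $\epsilon\in(0,1/2]$, $q>2$, $\rho\in(0,2)$ and $C_0\ge1$.

**Assumption 1.** Almost surely, $\epsilon\le P(Z=1\mid X)\le1-\epsilon$ and $\mathbb E[Y^2\mid S]\le C_0$. Also $\mathbb E|Y|^q\le C_0$ and $\mathbb E\operatorname{Var}(Y\mid S)\ge1/C_0$.

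**Assumption 2.** The function $\theta$ belongs to a known class $\Theta$ of measurable functions bounded by $C_0$. For each $r\in(0,1]$, this class contains an $r$-net in $\|\cdot\|_\infty$ of cardinality at most $\exp(C_0r^{-\rho})$.

Let $\mathcal P$ be the set of laws satisfying both assumptions. For $\kappa\in[0,1]$, let $\mathcal P_\kappa\subseteq\mathcal P$ consist of those for which, almost surely,

$$P(|V-\theta(S)|\le r\mid S)\le C_0r^\kappa\qquad\text{for all }r>0. \tag{2.1}$$

Thus $\mathcal P_0=\mathcal P$, and a conditional density bounded by $C_0/2$ gives $\kappa=1$.

**Example 1** (Hölder bounds). Let $\mathcal X=[0,1]^d$, and let $\Lambda^p_c$ be the closed ball of radius $c$ in the Hölder space of order $p$. Take $\Theta=\{t:t(\cdot,0),t(\cdot,1)\in\Lambda^p_c\}$. The entropy bound holds with $\rho=d/p$ [17, Theorem 2.7.1], so $\rho<2$ means $p>d/2$. In this case our assumptions follow from Assumptions 1, 2 and 4 of [20], applied to both arms.

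**Example 2** (Ordinal outcomes). Let $Y$ take values in a fixed finite set, let $\mathcal X=[0,1]^d$, and let each map $x\mapsto P(Y=y\mid X=x,Z=z)$ lie in $\Lambda^p_c$. Here there is no density, and $\theta$ typically has kinks. The left side of (1.1) has slope at most $-1$ in $\theta(s)$, so its root is a Lipschitz function of the probability vector. The class of possible $\theta$ therefore again has $\rho=d/p$.

### 2.2 Proposed estimation methodology

Put

$$J=\lceil\log n\rceil,\qquad m=\lfloor n/(J+1)\rfloor,\qquad r_n=(\log^3n/n)^{1/(2+\rho)}.$$

Note that $r_n=o(n^{-1/4})$. Set aside $J$ blocks of $m$ observations for Section 3. The remaining observations, at least $m$ of them, form the *pilot sample*.

Let $\mathcal N\subseteq\Theta$ be a minimal $r_n$-net, and let $K$ be the smallest positive odd integer with $K\ge\log|\mathcal N|$. Form $K$ disjoint groups of $\lfloor m/K\rfloor$ pilot observations. We use the loss of [20],

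$$\ell_t=\tfrac12\{(V-t(S))_+^2+\Gamma(V-t(S))_-^2\}.$$

Let $D(t,t')$ be the median of the $K$ group averages of $\ell_t-\ell_{t'}$. Retain $t\in\mathcal N$ if $\max_{t'\in\mathcal N}D(t,t')\le\Gamma r_n^2$. If no point qualifies, retain an arbitrary one. Let $\hat\theta$ be a retained point. Let $\hat\Theta$ be the set of elements of $\Theta$ within $r_n$, in $\|\cdot\|_\infty$, of some retained point.

**Proposition 2.1.** With probability tending to one uniformly over $\mathcal P$,

$$\theta\in\hat\Theta\qquad\text{and}\qquad\sup_{t\in\hat\Theta}\|t-\theta\|_2\le(1+\sqrt{8\Gamma})\,r_n.$$

See Appendix A for the proof. In particular, the event

$$\mathcal E_n=\{\theta\in\hat\Theta,\ \text{ and }\ \|t-t'\|_2\le n^{-1/4}\text{ for all }t,t'\in\hat\Theta\}$$

has probability tending to one. We write $\mathbb E_*$ for expectation given the pilot sample.

## 3 Sensitivity of the ATE

### 3.1 Proposed semi-parametric estimation methodology

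We replace $\omega/\nu$ in (1.3) by weight functions $a_i$, which are built afresh in each block. Index one block by $i=1,\dots,m$ and define

$$w_i=1+(\Gamma-1)\mathbf 1\{V_i<\hat\theta(S_i)\},$$

$$\xi_i(f)=f(S_i')-a_i(S_i)\,w_i\,f(S_i),\qquad G_i(f)=\sum_{l\le i}\xi_l(f).$$

The imbalance $G_m(f)$ is the linear part of the change in the summed score when the conditional bound moves by $f$. We want it to be small on

$$\mathcal F=\{t-t':t,t'\in\hat\Theta\}.$$

A *learner* looks for a direction of large imbalance. It outputs a bounded function $f_i$ based on the pilot sample and the first $i-1$ observations of the block. We respond with

$$a_i(s)=\min\{(Lf_i(s))_+,\,1/\epsilon\},\qquad L=\sqrt n\log n. \tag{3.1}$$

Run the same learner in each of the $J$ blocks. Summing over all blocks, define

$$T(t)=\frac1{Jm}\sum_i\Big\{V_i+t(S_i')+a_i(S_i)\,\psi(V_i-t(S_i))\Big\},\qquad \hat\tau^-=\inf_{t\in\hat\Theta}T(t). \tag{3.2}$$

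Let $\hat\sigma^2$ be the empirical variance of the summands of $T(\hat\theta)$.

By (1.1), $T(\theta)-\tau^-$ is an average of martingale differences, however inaccurate the weights are. Since $\hat\tau^-\le T(\theta)$ on $\mathcal E_n$, the infimum provides coverage. The purpose of the learner is to make the infimum cost little.

### 3.2 Guarantees for the weights

Let $\mathcal D_n$ be increasing sets of bounded functions that contain $0$. We require that their union approximate, in $\|\cdot\|_2$, every measurable function with values in $[0,1/\epsilon]$. Call a learner *admissible* if, for some such sets and some constants $\gamma_n\to0$,

$$\mathbb E_*\Big[\sup_{f\in\mathcal F}G_m(f)+G_m(u/L)-\sum_{i\le m}\xi_i(f_i)\Big]\le\gamma_n\frac mL \tag{3.3}$$

on $\mathcal E_n$, for all $u\in\mathcal D_n$ and all large $n$, uniformly in $P$.

**Example 3** (Exponential weights). Put $\delta_j=2^{-j}n^{-1/4}$, and let $\mathcal F_j\subseteq\mathcal F$ be a minimal $\delta_j$-net in $\|\cdot\|_\infty$. Set $\mathcal U_0=\mathcal F_0$ and

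$$\mathcal U_j=\{f-f':f\in\mathcal F_j,\ f'\in\mathcal F_{j-1},\ \|f-f'\|_\infty\le3\delta_j\},\qquad j\ge1.$$

For $j\ge0$ use the learning rate $\eta_j=\delta_j^{-1-\rho/2}/\sqrt m$.

Next enumerate, starting from $0$, the functions that in each arm take rational values in $[0,1/\epsilon]$ on finitely many dyadic cubes and vanish elsewhere. Let $\mathcal D_n$ contain the first $n$ of them, and put $\mathcal U_{-1}=\mathcal D_n/L$ and $\eta_{-1}=L/\sqrt m$. The learner is

$$f_i=\sum_{j\ge-1}\sum_{u\in\mathcal U_j}\pi_{ij}(u)\,u,\qquad \pi_{ij}(u)=\frac{\exp(\eta_jG_{i-1}(u))}{\sum_{v\in\mathcal U_j}\exp(\eta_jG_{i-1}(v))}.$$

**Example 4** (Kernel weights). In Example 1, suppose that $X$ has a density bounded below. Fix $p_0\in(d/2,p)$. Let $k$ equal the Matérn kernel of the Sobolev space $H^{p_0}$ within each arm, and zero across arms. Take $f_i=g_{i-1}/(L\log n)$, where

$$g_i=\sum_{l\le i}\{k(S_l',\cdot)-a_l(S_l)\,w_l\,k(S_l,\cdot)\}.$$

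Thus $a_i$ is $g_{i-1}/\log n$ clipped to $[0,1/\epsilon]$. Computing all the weights takes $O(n^2)$ kernel evaluations.

**Lemma 3.1.** The learners in Examples 3 and 4 are admissible.

Let $\tilde\nu(s)=\mathbb E_*[w_i\mid S_i=s]\in[1,\Gamma]$ and $a^*=\omega/\tilde\nu\in[0,1/\epsilon]$. The next inequality controls the imbalance and the error in the weights together.

**Lemma 3.2.** For an admissible learner, on $\mathcal E_n$ and for large $n$,

$$\frac Lm\,\mathbb E_*\sup_{f\in\mathcal F}|G_m(f)|+\frac1{2m}\sum_{i\le m}\mathbb E_*\|a_i-a^*\|_2^2\ \le\ \frac\Gamma2\inf_{u\in\mathcal D_n}\|a^*-u\|_2^2+\gamma_n.$$

Taking $u=0$ shows that the right side is bounded. The average imbalance is therefore $O(1/L)=o(n^{-1/2})$, however irregular $a^*$ is. Both lemmas are proved in Appendix B.

### 3.3 Asymptotic properties of the estimator

**Theorem 3.1.** Compute (3.2) with the confidence set of Section 2.2 and the learner of Example 3.

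(a) For every $\alpha\in(0,1)$,

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\big(\hat\tau^--z_{1-\alpha}\hat\sigma/\sqrt n\le\tau^-\big)\ge1-\alpha.$$

(b) For every $\kappa\in[0,1]$, uniformly over $\mathcal P_\kappa$,

$$\hat\tau^--\tau^-=O_P\big(n^{-1/2}+r_n^{1+\kappa}\big).$$

(c) If $\kappa>\rho/2$, then for each $P\in\mathcal P_\kappa$ we have $\hat\sigma\to\sigma$ in probability, and

$$\sqrt n(\hat\tau^--\tau^-)=\frac1{\sqrt n}\sum_{i=1}^n\phi(W_i)+o_P(1)\ \xrightarrow{d}\ N(0,\sigma^2).$$

See Appendix B.3 for the proof. The procedure does not use $\kappa$. By (1.2), the limit in (a) also covers the ATE under Rosenbaum's model. Since $\rho<2$, part (c) includes outcomes with a bounded density. In that case $\hat\tau^-\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has the same asymptotic coverage and length as the interval of [20].

The same proof applies to the single-arm bound $\mathbb E[ZY+(1-Z)\theta(X,1)]$. One sets $V=0$ for controls and $t(\cdot,0)=0$ for all $t\in\Theta$, and imposes (2.1) only on the treated.

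For ordinal outcomes, (2.1) is restrictive because $\theta$ may cross a support point. An unconditional version suffices.

**Corollary 3.1.** In Example 2, let $p>d/2$ and let $X$ have a density between $1/C_0$ and $C_0$. With the set $\hat\Theta$ given in Appendix B.3, Theorem 3.1 holds over this model with (2.1) replaced by $P(|V-\theta(S)|\le r)\le C_0r^\kappa$.

For instance, the normal limit holds if $\theta(S)$ has a bounded density. Coverage again needs no condition of this kind.

When the outcome has a bounded density, neither the nets nor the infimum is needed.

**Corollary 3.2.** In the setting of Example 4, let $P\in\mathcal P_1$. Let $\hat\theta\in\Theta$ be any pilot estimator with $\|\hat\theta-\theta\|_2=o_P(n^{-1/4})$. With kernel weights, $T(\hat\theta)$ satisfies the conclusion of Theorem 3.1(c).

### 3.4 Optimality

In this section $\Theta$ is the Hölder class of Example 1, and we allow any $p>0$.

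**Theorem 3.2.** Let $\Gamma>1$, $\kappa\in[0,1]$ and $\kappa p<d/2$, and let $C_0$ be large enough. Put

$$\varepsilon_n=n^{-(1+\kappa)p/(2p+d)}(\log n)^{-13}.$$

The following hold for every sequence of estimators $T_n$.

(a) For every $M$, $\ \liminf_n\sup_{P\in\mathcal P_\kappa}P(|T_n-\tau^-|>M\varepsilon_n)\ge1/2$.

(b) There is a single $P\in\mathcal P_\kappa$ under which $T_n-\tau^-$ is not $O_P(\varepsilon_n)$. In particular, it is not $O_P(n^{-1/2})$.

Both statements remain true if $Y$ is bounded, $X$ is known to be uniform, and the propensity score is known to equal $1/2$. For $\kappa=1$, the outcome can be taken to have a bounded density.

The proof is in Appendix C. For $p>d/2$ we have $1/(2+\rho)=p/(2p+d)$, so the lower bound matches Theorem 3.1(b) up to logarithms. The case $\kappa=1$ shows that the threshold $p=d/2$ cannot be lowered. The case $\kappa=0$ addresses the question raised in [20]. Once the density condition is dropped, no finite order of smoothness of $\theta$ gives root-$n$ consistency, whatever limit law is allowed.

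## 4 Discussion

Given overlap and moments, an entropy bound for the conditional bound is enough for uniformly valid inference on $\tau^-$. The behavior of the outcome near that bound affects only precision. Smoothness of the propensity score and of $\nu$ is needed for neither.

The results have several limits.

- We assume a known class $\Theta$. Theorem 4.1 of [20] is stated through rates, however they are obtained. Our assumptions are weaker than the conditions used there to establish those rates, but they do not follow from the rates alone. Likewise, Theorem 3.2 does not supply the statistician with an accurate estimate of $\nu$.
- Example 3 uses large nets, and (3.2) minimizes a concave function. We claim efficient computation only for Corollary 3.2, given its pilot estimate. We report no numerical experiments.
- The logarithmic factors and the boundary $\kappa p=d/2$ remain open.

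## A Proof of Proposition 2.1

As a function of $t(S)$, the loss has derivative $-\psi(V-t(S))$, whose slope lies in $[1,\Gamma]$. By (1.1),

$$\tfrac12\|t-\theta\|_2^2\le\mathbb E(\ell_t-\ell_\theta)\le\tfrac\Gamma2\|t-\theta\|_2^2.$$

Choose $t_0\in\mathcal N$ with $\|t_0-\theta\|_\infty\le r_n$. Fix $t\in\mathcal N$ and put $x=\|t-\theta\|_2$. The variable $\ell_t-\ell_{t_0}$ has mean at least $x^2/2-\Gamma r_n^2/2$. Its absolute value is at most $\Gamma(|V|+C_0)|t(S)-t_0(S)|$, so its variance is at most $C(x^2+r_n^2)$.

Apply Chebyshev's inequality with deviation $(x^2+r_n^2)/4$. A group average falls below $x^2/4-\Gamma r_n^2$ with probability at most

$$\pi_n:=\frac{C}{\lfloor m/K\rfloor r_n^2}\le\frac{C}{mr_n^{2+\rho}}\to0.$$

The median does so with probability at most $(2\sqrt{\pi_n})^K$. Since $|\mathcal N|\le e^K$, with probability at least $1-(2e\sqrt{\pi_n})^K\to1$,

$$D(t,t_0)\ge\tfrac14\|t-\theta\|_2^2-\Gamma r_n^2\qquad\text{for all }t\in\mathcal N.$$

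On this event $D(t_0,t)=-D(t,t_0)\le\Gamma r_n^2$ for all $t$. Hence $t_0$ is retained and $\theta\in\hat\Theta$. Every retained $t$ has $D(t,t_0)\le\Gamma r_n^2$, and so $\|t-\theta\|_2^2\le8\Gamma r_n^2$. The triangle inequality finishes the proof. ∎

## B Proofs for the semi-parametric results

We repeatedly use the identity $\mathbb Ef(S')=\mathbb E[\omega(S)f(S)]$ and the bound $\omega\le1/\epsilon$.

### B.1 Proof of Lemma 3.1

*Example 3.* Assumption 2 gives $\log|\mathcal U_j|\le C\delta_j^{-\rho}$ for $j\ge0$. Also $|\xi_i(u)|\le C\|u\|_\infty$. Put $f_{ij}=\sum_u\pi_{ij}(u)u$ and

$$R_j=\max_{u\in\mathcal U_j}G_m(u)-\sum_i\xi_i(f_{ij}).$$

Telescoping the quantity $\log\sum_u\exp(\eta_jG_i(u))$ over $i$ gives

$$R_j\le\frac{\log|\mathcal U_j|}{\eta_j}+\sum_{i\le m}\Big\{\frac1{\eta_j}\log\sum_u\pi_{ij}(u)e^{\eta_j\xi_i(u)}-\xi_i(f_{ij})\Big\}.$$

By Hoeffding's lemma, each term in braces is at most $\eta_j\max_u\xi_i(u)^2/2$. Thus $R_j\le C\sqrt m\,\delta_j^{1-\rho/2}$ for $j\ge1$, and $R_{-1}\le C\sqrt m\log n/L\le C$.

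For $j=0$ we have $\eta_0=n^{1/4+\rho/8}/\sqrt m\to0$, so $\eta_0|\xi_i(u)|\le1$ for large $n$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the term in braces is at most $\eta_0\sum_u\pi_{i0}(u)\xi_i(u)^2$. On $\mathcal E_n$, every $u\in\mathcal U_0$ has $\|u\|_2\le\delta_0$. The expectation of this term given the past is therefore at most $C\eta_0\delta_0^2$. Hence $\mathbb E_*R_0\le C\sqrt m\,\delta_0^{1-\rho/2}$.

Every $f\in\mathcal F$ is a uniformly convergent sum $\sum_{j\ge0}u_j$ with $u_j\in\mathcal U_j$, and $G_m$ is linear. Summing over $j$, the left side of (3.3) is at most $C\sqrt m\,n^{-(2-\rho)/8}$. This is $o(m/L)$, because $L/\sqrt m=O(\log^{3/2}n)$.

*Example 4.* Let $\mathcal H$ be the reproducing kernel Hilbert space of the bounded kernel $k$. Take $\mathcal D_n=\{u:\|u\|_{\mathcal H}\le n^{1/4}\}$. The union of these sets is dense in the continuous functions, and hence in $L^2(P)$.

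Fix $p_1\in(p_0,p)$. The Hölder ball is bounded in $H^{p_1}$. Sobolev interpolation, overlap and the lower bound on the density of $X$ give

$$\sup_{f\in\mathcal F}\|f\|_{\mathcal H}\le Cn^{-(1-p_0/p_1)/4}\qquad\text{on }\mathcal E_n.$$

Put $\eta=1/(L\log n)$. We have $G_m(v)=\langle g_m,v\rangle_{\mathcal H}$ and $\|g_m\|_{\mathcal H}^2\le2\sum_i\xi_i(g_{i-1})+Cm$. Therefore, for every $v\in\mathcal H$,

$$G_m(v)\le\frac\eta2\|g_m\|_{\mathcal H}^2+\frac{\|v\|_{\mathcal H}^2}{2\eta}\le\sum_i\xi_i(f_i)+C\eta m+\frac{\|v\|_{\mathcal H}^2}{2\eta}.$$

Take $v=f+u/L$. After multiplication by $L/m$, the last two terms are at most

$$\frac C{\log n}+\frac{\log n}{m}\big(L^2\|f\|_{\mathcal H}^2+\|u\|_{\mathcal H}^2\big).$$

This tends to zero uniformly over $f\in\mathcal F$ and $u\in\mathcal D_n$. ∎

### B.2 Proof of Lemma 3.2

If $f$ is determined by the past, the conditional mean of $\xi_i(f)$ given the past is $\int\tilde\nu\,(a^*-a_i)f\,dP_S$.

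Pointwise, $a_i$ is the projection of $Lf_i$ onto an interval containing $a^*$. Hence $(a^*-a_i)(Lf_i-a_i)\le0$, and

$$(a^*-a_i)(u-Lf_i)\ge(a^*-a_i)(u-a_i)\ge\tfrac12(a^*-a_i)^2-\tfrac12(a^*-u)^2.$$

Since $1\le\tilde\nu\le\Gamma$, it follows that

$$\mathbb E_*\xi_i(u-Lf_i)\ge\tfrac12\mathbb E_*\|a_i-a^*\|_2^2-\tfrac\Gamma2\|a^*-u\|_2^2.$$

Multiply (3.3) by $L/m$ and insert this inequality. Because $\mathcal F$ is symmetric, $\sup_{\mathcal F}G_m=\sup_{\mathcal F}|G_m|$. ∎

### B.3 Proofs of Theorem 3.1 and its corollaries

Define

$$B_n=\sup_{t\in\hat\Theta}\mathbb E\Big[|t(S)-\theta(S)|\ \mathbf 1\{|V-\theta(S)|\le|t(S)-\theta(S)|\}\Big].$$

**Proposition B.1.** Let Assumptions 1 and 2 hold. Let $\hat\theta\in\hat\Theta\subseteq\Theta$ depend on the data only through the pilot sample, with $P(\mathcal E_n)\to1$. Let the learner be admissible. Then:

(i) $\sqrt n\,(T(\theta)-\tau^-)/\hat\sigma\xrightarrow{d}N(0,1)$ and $\hat\sigma=O_P(1)$.

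(ii) $\sup_{t\in\hat\Theta}|T(t)-T(\theta)|\le CB_n+o_P(n^{-1/2})$.

(iii) If $P$ is fixed and $P(V=\theta(S))=0$, then $T(\theta)-\tau^-=n^{-1}\sum_{i=1}^n\phi(W_i)+o_P(n^{-1/2})$ and $\hat\sigma\to\sigma$ in probability.

Parts (i) and (ii) are uniform over any set of laws on which $P(\mathcal E_n)\to1$ uniformly.

**Proof.** Condition on a pilot sample in $\mathcal E_n$. The bounds in Steps 1 and 2 depend neither on this sample nor on $P$. Note that $Jm/n\to1$.

*Step 1: the limit at the true $\theta$.* Put

$$\phi_i=V_i+\theta(S_i')-\tau^-+a_i(S_i)\psi(V_i-\theta(S_i)).$$

By (1.1), these are martingale differences within each block. They satisfy $|\phi_i|\le C(1+|V_i|)$.

Given the past and $S_i$, the variable $\phi_i$ is a function of $V_i$ with slope at least one, because $a_i\ge0$. Its conditional variance is thus at least $\operatorname{Var}(V_i\mid S_i)$. Consequently

$$\sigma_n^2:=\frac1m\sum_{i\le m}\mathbb E_*\phi_i^2\in[1/C_0,\,C].$$

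Burkholder's inequality gives $\mathbb E_*|\sum_{i\le m}\phi_i|^q\le Cm^{q/2}$. The $J$ block sums are independent and identically distributed, and their Lyapunov ratio is $O(J^{1-q/2})$. Hence $\sqrt n(T(\theta)-\tau^-)/\sigma_n\xrightarrow{d}N(0,1)$.

The block averages of $\phi_i^2$ are also independent and identically distributed, with bounded moments of order $q/2>1$. So the empirical variance of the $\phi_i$ is $\sigma_n^2+o_P(1)$. The summands of $T(\hat\theta)$ differ from $\tau^-+\phi_i$ by terms with mean square at most $C\|\hat\theta-\theta\|_2^2$. Therefore $\hat\sigma-\sigma_n\to0$ in probability, which proves (i).

*Step 2: variation over the confidence set.* With $w=1+(\Gamma-1)\mathbf 1\{V<\hat\theta(S)\}$, define

$$\chi_t(W)=w\cdot(V-t(S))-\psi(V-t(S))=(\Gamma-1)\begin{cases}(V-t(S))_+,&V<\hat\theta(S),\\ (t(S)-V)_+,&V\ge\hat\theta(S).\end{cases}$$

Then $\chi_t\ge0$, $\chi_{\hat\theta}=0$, and $|\chi_t-\chi_{t'}|\le(\Gamma-1)|t(S)-t'(S)|$. We have the exact identity

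$$T(t)-T(\theta)=\frac1{Jm}\sum_i\Big[\xi_i(t-\theta)-a_i(S_i)\{\chi_t(W_i)-\chi_\theta(W_i)\}\Big].$$

Since $\theta\in\hat\Theta$, this gives

$$\sup_{t\in\hat\Theta}|T(t)-T(\theta)|\le\frac1{Jm}\sum_{\text{blocks}}\sup_{f\in\mathcal F}|G_m(f)|+\frac1\epsilon\sup_{t\in\hat\Theta}\frac1{Jm}\sum_i\chi_t(W_i). \tag{B.1}$$

By Lemma 3.2, the first term has expectation at most $C/L=o(n^{-1/2})$.

The second term involves only independent observations, and we use [16, Lemma 19.36]. That lemma concerns a class bounded by $M$, with second moments below $\delta^2$ and $L^2$ bracketing entropy integral $\mathcal J$ over $(0,\delta)$. It bounds the expected supremum of the empirical process based on $N$ observations by a constant times $\mathcal J+M\mathcal J^2/(\delta^2\sqrt N)$.

For the class $\{\chi_t:t\in\hat\Theta\}$, the Lipschitz property allows $\delta=Cn^{-1/4}$, $M=C$ and $\mathcal J\le C\delta^{1-\rho/2}$. The resulting bound is $O(n^{-(2-\rho)/8})$. So the last supremum in (B.1) equals $\sup_t\mathbb E\chi_t+o_P(n^{-1/2})$.

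If $\chi_t>0$, then $V$ lies between $t(S)$ and $\hat\theta(S)$. Let $y$ be the larger of $|t(S)-\theta(S)|$ and $|\hat\theta(S)-\theta(S)|$. Then

$$\chi_t\le2(\Gamma-1)\,y\,\mathbf 1\{|V-\theta(S)|\le y\}.$$

Hence $\mathbb E\chi_t\le4(\Gamma-1)B_n$, which proves (ii).

*Step 3: convergence of the weights.* By Chebyshev's inequality and $P(V=\theta(S))=0$,

$$\mathbb E|\tilde\nu(S)-\nu(S)|\le\Gamma\big\{P(|V-\theta(S)|\le n^{-1/8})+n^{-1/4}\big\}\to0.$$

Thus $\|a^*-\omega/\nu\|_2\to0$. The sets $\mathcal D_n$ approximate the fixed function $\omega/\nu$, so the right side in Lemma 3.2 tends to zero. Since $\mathbb E[\psi(V-\theta(S))^2\mid S]\le C$, we obtain

$$\frac1m\sum_{i\le m}\mathbb E_*(\phi_i-\phi(W_i))^2\le\frac Cm\sum_{i\le m}\mathbb E_*\|a_i-\omega/\nu\|_2^2\to0.$$

In particular, $\sigma_n\to\sigma$. The terms $\phi_i-\phi(W_i)$ are martingale differences, so their average over all blocks is $o_P(n^{-1/2})$. Finally, $Jm/n\to1$ implies that, unconditionally, the averages of $\phi$ over the blocks and over the full sample differ by $o_P(n^{-1/2})$. ∎

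**Proof of Theorem 3.1.** Proposition 2.1 and Lemma 3.1 verify the hypotheses of Proposition B.1. On $\mathcal E_n$ we have $\hat\tau^-\le T(\theta)$, so (i) gives (a).

Under (2.1), conditioning on $S$ and Jensen's inequality give

$$B_n\le C_0\sup_{t\in\hat\Theta}\|t-\theta\|_2^{1+\kappa}=O_P(r_n^{1+\kappa}).$$

Parts (i) and (ii) now give (b). If $\kappa>\rho/2$, then $r_n^{1+\kappa}=o(n^{-1/2})$ and $P(V=\theta(S))=0$. Parts (ii) and (iii) give (c). ∎

**Proof of Corollary 3.1.** In each arm of the pilot sample, regress the indicators $\mathbf 1\{Y=y\}$ on polynomials of degree less than $p$, separately on cubes of side $b\asymp(\log m/m)^{1/(2p+d)}$.

These fits have uniform error $O_P(b^p)$, the rate of [15]. Indeed, Bernstein's inequality and a union bound show that, with probability tending to one, every cube contains of order $mb^d$ points from each arm and has a well conditioned Gram matrix of rescaled monomials. Taylor's theorem then bounds the bias by $Cb^p$. Hoeffding's inequality bounds the noise in all cubes by $C\{\log m/(mb^d)\}^{1/2}$.

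Project the fitted vectors onto the simplex, and let $\tilde\theta$ be the corresponding root of (1.1). Then $\|\tilde\theta-\theta\|_\infty=O_P(b^p)=o_P(r_n)$, uniformly over the model. Retain the points of $\mathcal N$ within $2r_n$ of $\tilde\theta$, and define $\hat\theta$ and $\hat\Theta$ from them as in Section 2.2.

With probability tending to one, $\theta\in\hat\Theta$ and $\sup_{t\in\hat\Theta}\|t-\theta\|_\infty\le4r_n$. On this event $B_n\le4r_nP(|V-\theta(S)|\le4r_n)\le Cr_n^{1+\kappa}$. The preceding proof now applies. ∎

**Proof of Corollary 3.2.** Neither the kernel weights nor $T(\hat\theta)$ uses $\hat\Theta$. We may therefore apply Proposition B.1 with $\hat\Theta=\{\hat\theta,\theta\}$. Then $B_n\le C_0\|\hat\theta-\theta\|_2^2=o_P(n^{-1/2})$, and (ii) and (iii) give the claim. ∎

## C Proof of Theorem 3.2

*Step 1: a family of outcome laws.* Let $Q_0$ be the mixture of the following three laws:

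- with weight $1/2$, the law with distribution function $v^\kappa$ on $[0,1]$, read as a point mass at $0$ when $\kappa=0$;
- with weight $\pi_+$, the uniform law on $[1,3]$;
- with weight $\pi_-=1/2-\pi_+$, the uniform law on $[-3,-1]$.

We have

$$\int\psi\,dQ_0=\frac{\kappa}{2(1+\kappa)}+2\pi_+-2\Gamma\pi_-.$$

This is negative at $\pi_+=0$ and positive at $\pi_+=1/2$. Choose $\pi_+\in(0,1/2)$ to make it zero.

Put $\zeta(v)=(v-2)\mathbf 1\{1<v\le3\}$ and $dQ_u=(1+u\zeta)\,dQ_0$ for $|u|\le1$. For $|t|\le1$, direct calculation gives

$$\int\psi(v-t)\,dQ_u(v)=\frac{\pi_+}3u-\{1+(\Gamma-1)\pi_-\}\,t-\frac{\Gamma-1}{2(1+\kappa)}\,t_+^{1+\kappa}.$$

The root $\vartheta(u)$ therefore solves $\vartheta+c_2\vartheta_+^{1+\kappa}=c_1u$, for constants $c_1\in(0,1)$ and $c_2>0$. It is Lipschitz, and it equals $c_1u$ for $u\le0$.

If $\kappa=0$, it equals $c_1u/(1+c_2)$ for $u>0$. If $\kappa>0$, it equals $uA(u^\kappa)$ for small $u>0$, where $A(y)$ is the smooth solution of $A+c_2yA^{1+\kappa}=c_1$ near $y=0$. In both cases

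$$\vartheta(u)=c_1u-c_3u_+^{1+\kappa}+O(|u|^{1+2\kappa}),\qquad c_3>0, \tag{C.1}$$

and the remainder is absent when $\kappa=0$.

For $f:[0,1]^d\to[-1,1]$, define $P_f$ as follows. The covariate $X$ is uniform, $Z$ is an independent fair coin, and $V$ has law $Q_{f(X)}$ given $S$. Then $\theta=\vartheta\circ f$ in both arms, and

$$\tau^-(P_f)=\int v\,dQ_0(v)+\int\Big\{\frac{\pi_+}3f(x)+\vartheta(f(x))\Big\}dx. \tag{C.2}$$

Every $Q_u$ gives mass at most $Cr^\kappa$ to intervals of length $2r$, and has a bounded density if $\kappa=1$. For $C_0$ large enough, $P_f\in\mathcal P_\kappa$ whenever $\vartheta\circ f\in\Lambda_c^p$.

*Step 2: perturbations.* Let $\mathcal K_0$ be the set of continuous $f$ that satisfy $\|f\|_\infty\le1$ and $\|\vartheta\circ f\|_{\Lambda^p}<c$, and that vanish on some cube. Fix $f_0\in\mathcal K_0$. Choose two disjoint cubes on which $f_0$ vanishes, and call one of them $I$. Constants below may depend on $f_0$.

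Tile $I$ by cubes $x_k+[0,b]^d$, where $b\le n^{-1/(2p+d)}$ and $b\asymp n^{-1/(2p+d)}$. Define

$$\beta(y)=\prod_{l=1}^d\exp\Big(-\frac1{y_l(1-y_l)}\Big)\ \text{ on }(0,1)^d,\qquad \beta=0\ \text{ elsewhere}.$$

With $h=c_4b^p$, $c_4\le1$ and $U_k\in[-1,1]$, put

$$f=f_0+h\sum_kU_k\,\beta\big((\cdot-x_k)/b\big). \tag{C.3}$$

Each bump has constant sign, and every positive power of $\beta$ is infinitely differentiable. By the formulas in Step 1, the derivatives of $\vartheta(hU_k\beta)$ up to order $\lceil p\rceil$ are $O(h)$. Since the bumps have disjoint interiors and $f_0$ vanishes on $I$,

$$\|\vartheta\circ f-\vartheta\circ f_0\|_{\Lambda^p}\le Chb^{-p}=Cc_4.$$

So for small $c_4$, all the functions (C.3) lie in $\mathcal K_0$.

*Step 3: two priors.* Let $K=\lceil\log n\rceil$. Let $E_K$ be the error of best uniform approximation to $u_+^{1+\kappa}$ on $[-1,1]$ by polynomials of degree at most $K$.

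The best polynomial is bounded by $2$. By Markov's inequality for polynomials, its third derivative is bounded by $2K^6$. Taking a third difference at the points $-2t,-t,0,t$, for $0<t\le1/2$, gives

$$t^2\le t^{1+\kappa}\le8E_K+2K^6t^3.$$

The choice $t=1/(4K^6)$ yields $E_K\ge K^{-12}/256$.

By the Hahn–Banach and Riesz theorems, there are probability measures $\lambda_0,\lambda_1$ on $[-1,1]$ that have equal moments up to order $K$ and whose integrals of $u_+^{1+\kappa}$ differ by $2E_K$. Under prior $j$, draw the $U_k$ independently from $\lambda_j$.

By (C.1) and (C.2), the two prior means of $\tau^-(P_f)$ differ by some $\Delta_n\ge h^{1+\kappa}K^{-12}/C$. Thus $\Delta_n/\varepsilon_n\to\infty$. Each cube contributes an independent term of size $O(hb^d)$ to (C.2). The prior standard deviations are therefore $O(hb^{d/2})$, which is $o(\Delta_n)$ because $\kappa p<d/2$.

*Step 4: the mixtures are close.* Condition on which cube, if any, contains each $X_i$. These labels have the same law for all $f$. Given the labels, observations in different cubes are independent under either mixture, and observations outside $I$ have the same law under both.

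Consider cube $k$, and suppose it contains $N$ observations. Under mixture $j$, their density relative to $P_{f_0}$ is

$$L_j=\int\prod_{l\le N}(1+huy_l)\,d\lambda_j(u),\qquad y_l=\beta((X_l-x_k)/b)\,\zeta(V_l).$$

Under $P_{f_0}$, the $y_l$ are independent, centered and bounded by one. Products over distinct subsets of indices are therefore orthogonal. Products of at most $K$ factors cancel in $L_1-L_0$, so

$$\mathbb E[(L_1-L_0)^2\mid N]\le4\sum_{i>K}\binom Ni h^{2i}.$$

Now $\mathbb E\binom Ni\le(nb^d)^i/i!$ and $nb^dh^2\le1$. The expectation of the right side is thus at most $4/K!$. Summing over cubes, the total variation distance between the mixtures is at most $b^{-d}/\sqrt{K!}$, which tends to zero.

Use $T_n$ to test between the mixtures, by choosing the nearer prior mean. The two error probabilities sum to at least $1-o(1)$. Under each prior, $\tau^-$ lies within $\Delta_n/4$ of its mean with probability tending to one. Hence

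$$\liminf_n\ \sup_{f\text{ as in (C.3)}}P_f\big(|T_n-\tau^-(P_f)|\ge\Delta_n/4\big)\ge1/2. \tag{C.4}$$

Taking $f_0=0$ proves (a).

*Step 5: a single law.* Let $\mathcal K$ be the closure of $\mathcal K_0$ in the uniform norm. It is a complete metric space. Hölder balls are closed under uniform limits, so $P_f\in\mathcal P_\kappa$ for every $f\in\mathcal K$. For integers $M\ge2$, put

$$\mathcal A_M=\big\{f\in\mathcal K:\ P_f(|T_n-\tau^-(P_f)|>M\varepsilon_n)\le1/4\ \text{ for all }n\ge M\big\}.$$

For fixed $n$, the law of the sample is continuous in $f$ in total variation, and $\tau^-(P_f)$ is continuous in $f$. By Fatou's lemma, the displayed probability is lower semicontinuous in $f$. So each $\mathcal A_M$ is closed.

If (b) were false, the sets $\mathcal A_M$ would cover $\mathcal K$. By Baire's theorem, one of them would contain a neighborhood in $\mathcal K$ of some $f_0\in\mathcal K_0$. Since $h\to0$, that neighborhood contains all the functions (C.3) for large $n$. This contradicts (C.4), because $\Delta_n/\varepsilon_n\to\infty$. ∎
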